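\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}
\setcitestyle{aysep={}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Conformal Coverage\\ under Experimental Attrition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Participants who leave an experiment reveal neither potential outcome. Song (2026) constructs prediction intervals for their treatment effects and supports them with a doubly robust coverage bound, whose proof splits the sampling error into three parts and imports a maximal inequality from empirical process theory. This paper gives a self-contained proof of about one page. The estimating function has bounded variation in the threshold, so convexity reduces its entire sampling error to the maximum of one simple random walk, and a one-line recursion controls that maximum. The constants are explicit. They depend only on the assumed lower bound for the estimated response odds, and two examples show that this dependence, which the original statement omits, cannot be removed.
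\end{abstract}

\section{Introduction}

Attrition has long been recognized as an obstacle to learning from randomized experiments \citep{hausman1979}. Those who drop out may differ from those who stay, so a prediction interval calibrated on one group need not be valid for the other.

Building on \citet{lei2021}, \citet{yang2024}, and \citet{gao2025}, \citet{song2026} addresses this difficulty in two steps. The first gives each respondent an interval for the individual treatment effect (ITE). The second carries these intervals over to the dropouts, with a margin chosen by a doubly robust estimating equation. The main guarantee is Theorem B.1 of that paper: the coverage of the second step falls short of its nominal level by at most a term of order $n^{-1/2}$ plus a product of two nuisance errors.

In this paper, I prove that guarantee using no inequality beyond those of Jensen, Markov, and Cauchy--Schwarz. The idea is to keep the estimating function in one piece. As a function of the threshold it has bounded variation. Among such functions the worst case is a single jump, and single jumps with random signs add up to a random walk.

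There are three contributions. The first is the short proof. The second is a correction concerning the constants, which \citet{song2026} calls universal. If this means that they are free of the lower bound $\pi_0$ on the estimated response odds, the statement is false. I prove the same inequality, under the same hypotheses, with $C_0=9\max(1,\pi_0)$ and $C_1=1/\pi_0$, and I show that $C_0$ must grow at this rate as $\pi_0\to\infty$ and $C_1$ as $\pi_0\to0$. The third is a by-product: the identity that controls the bias also gives the efficient influence functions in Theorems 1 and 2 of \citet{song2026}.

Section 2 reviews earlier proofs. Section 3 fixes the setting. Section 4 presents two lemmas and the coverage theorem. Section 5 treats the influence functions, and Section 6 closes with the scope of the result. The complete proof of the coverage theorem is in Appendices \ref{pf:mean}--\ref{pf:main}.

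\section{Current Approaches to Proving Coverage under Covariate Shift}

The first approach uses empirical process theory. The proof in \citet{song2026}, adapted from \citet{yang2024} and \citet{gao2025}, begins with a two-case double robustness lemma and a separate remainder calculation. It then splits the sampling error into three parts. Two are bounded in expectation by Lemma 8 of \citet{yang2024}, a maximal inequality for weighted indicators, after the fitted distribution function has been written as an integral of indicators. Two applications of McDiarmid's inequality, one of Hoeffding's, and a union bound finish the argument.

A second approach uses inequalities of Dvoretzky--Kiefer--Wolfowitz type. \citet{reeve2024} gives a martingale proof of the classical inequality, and \citet{nguyen2024} establish a version for monotone random functions. The latter could be applied separately to the increasing and decreasing parts of the estimating function, but the work would then lie in the quoted theorem. \citet{huang2021} prove explicit uniform bounds for importance-weighted and doubly robust estimators of a distribution function. For the doubly robust estimator, they decompose the error and approximate the fitted distribution functions by staircases. Theirs is the closest direct argument that I know.

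A third approach avoids uniformity. When the estimated distribution function is monotone, undercoverage forces a deviation at one fixed population quantile \citep{vovk2012}. \citet{pournaderi2026} obtains short proofs for weighted conformal prediction in this way. The doubly robust estimating function is not monotone, so that argument does not apply here.

The proof below needs no decomposition, no approximation, and no quoted maximal or concentration inequality. Its devices are classical. Symmetrization is standard, and moving coefficients to extreme points is the usual proof of the contraction principle \citep{ledoux1991}. Sorting symmetrized indicators into a random walk is a familiar route to the Glivenko--Cantelli theorem, and random series in spaces of bounded variation were studied by \citet{pisier1987}. The recursion for the maximum is that of \citet{lindley1952}; it also drives the proof of the maximal ergodic theorem by \citet{garsia1965}. The product form of the bias is the usual double robustness calculation \citep{yang2024,kennedy2023}. What I contribute is their combination into a shorter proof.

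\section{Problem Setup and Notation}

Each unit has covariates $X$, a treatment $D\in\{0,1\}$, potential outcomes $(Y(1),Y(0))$, and a response indicator $R\in\{0,1\}$. With $Y=Y(D)$, we observe $O=(X,D,R,RY)$. Write $W=(X,D)$ and $p=\PP(R=0)$. The assumptions are those of \citet{song2026}.

\begin{assumption}[Unconfoundedness]\label{a1}
$(Y(1),Y(0))\ind D\mid X$.
\end{assumption}
\begin{assumption}[Missing at random]\label{a2}
$(Y(1),Y(0))\ind R\mid X,D$.
\end{assumption}
\begin{assumption}[Overlap]\label{a3}
For some $c>0$, both $e_D(X)=\PP(D=1\mid X)$ and $e_R(X,D)=\PP(R=1\mid X,D)$ lie in $(c,1-c)$.
\end{assumption}

We condition throughout on the training data, so all fitted objects are fixed measurable functions. Among them are intervals $\C_0(x),\C_1(x)$ for the potential outcomes. The first-step interval $\C_{\mathrm{ITE}}=[\C^{\mathrm L},\C^{\mathrm R}]$ is $Y-\C_0(X)$ when $D=1$ and $\C_1(X)-Y$ when $D=0$. Given fitted endpoints $\hat h^{\mathrm L},\hat h^{\mathrm R}$, its nonconformity score is
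\[
V=\max\{\hat h^{\mathrm L}(X)-\C^{\mathrm L},\ \C^{\mathrm R}-\hat h^{\mathrm R}(X)\}.
\]
If $V<\eta$, the interval $[\hat h^{\mathrm L}(X)-\eta,\ \hat h^{\mathrm R}(X)+\eta]$ contains $\C_{\mathrm{ITE}}$. The score is defined for every unit and observed when $R=1$. It is a function of $W$ and the potential outcomes, so Assumption \ref{a2} gives $V\ind R\mid W$. Define
\[
F(\eta)=\PP(V<\eta\mid R=0),\quad
m(\eta,W)=\PP(V<\eta\mid W,R=1),\quad
\pi(W)=\frac{\PP(R=1\mid W)}{\PP(R=0\mid W)}.
\]
Thus $F(\eta)$ is the coverage among dropouts at threshold $\eta$. \citet{song2026} writes $V_\C,m_\C,\pi_R$ for $V,m,\pi$, and imposes two regularity conditions on the estimates $\hat m$ and $\hat\pi$:
\begin{itemize}
\item[(A1)] $|\hat m|\le m_0$ and $|\hat\pi|\ge\pi_0>0$ everywhere.
\item[(A2)] $\hat m(\eta,w)$ is nondecreasing in $\eta$ for each $w$.
\end{itemize}
For a level $\gamma\in(0,1)$, the estimating function is
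\[
\hat\psi(\eta,O)=(1-R)\bigl[\hat m(\eta,W)-(1-\gamma)\bigr]
+\frac{R}{\hat\pi(W)}\bigl[\one\{V<\eta\}-\hat m(\eta,W)\bigr].
\]
As in the original proof, the calibration fold $\mathcal I_2$ consists of $n$ independent copies $O_1,\dots,O_n$ of $O$, independent of the training data, and the threshold $\hat\eta$ is a statistic satisfying
\begin{equation}\label{eq:moment}
\sum_{i=1}^n\hat\psi(\hat\eta,O_i)\ge0.
\end{equation}
\citet{song2026} takes the smallest solution. Here any measurable choice is allowed.\footnote{If there is no solution, set $\hat\eta=\infty$. Coverage is then one, and the proof applies on the remaining samples after redefining $\hat\eta$ as zero on this event. The proof is also unchanged if $V<\eta$ is replaced everywhere by $V\le\eta$. Under that convention, with $\hat m$ right-continuous, a finite infimum of solutions is itself a solution.} Finally, $\|\cdot\|_2$ denotes the $L^2$ norm under the law of $W$.

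\section{Coverage of the Prediction Interval with Attrition}

Condition \eqref{eq:moment} concerns a sample mean. I first relate the corresponding population mean to coverage, and then bound the gap between the two means.

\subsection{Mean of the Estimating Function}

\begin{lemma}\label{lem:mean}
Under Assumptions \ref{a2} and \ref{a3} and condition (A1), for every fixed $\eta$,
\[
\E\hat\psi(\eta,O)=p\bigl[F(\eta)-(1-\gamma)\bigr]
+\E\Bigl[(1-R)\,\frac{\hat\pi-\pi}{\hat\pi}\,(\hat m-m)\Bigr],
\]
where $m,\hat m$ are evaluated at $(\eta,W)$ and $\pi,\hat\pi$ at $W$.
\end{lemma}
\begin{proof}
See Appendix \ref{pf:mean}.
\end{proof}

The last term vanishes if either nuisance function is correct, so this one identity supplies both double robustness and the remainder.

\subsection{Sampling Error at an Estimated Threshold}

For $g:\mathbb R\to\mathbb R$, define the variation norm
\[
\|g\|_{\mathrm v}=\sup_{k\ge1,\ t_1<\dots<t_k}
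\Bigl\{|g(t_1)|+\sum_{j=2}^k|g(t_j)-g(t_{j-1})|\Bigr\}.
\]

\begin{lemma}\label{lem:walk}
Let $f(\eta,o)$ be measurable, with $\|f(\cdot,o)\|_{\mathrm v}\le K$ for every $o$, and let $\mu(\eta)=\E f(\eta,O)$. For any real statistic $\hat\eta$ of $O_1,\dots,O_n$ and any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\frac1n\sum_{i=1}^nf(\hat\eta,O_i)\le\mu(\hat\eta)+K\sqrt{\frac{8\log(2/\delta)}{n}}.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{pf:walk}.
\end{proof}

The lemma requires neither monotonicity nor continuity in $\eta$. It can therefore be applied to $\hat\psi$ as a whole.

\subsection{Coverage Guarantee}

\begin{theorem}[Theorem B.1 of \citet{song2026}, with explicit constants]\label{thm:main}
Suppose that Assumptions \ref{a1}--\ref{a3} and conditions (A1) and (A2) hold, and let $\hat\eta$ satisfy \eqref{eq:moment}. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
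\begin{equation}\label{eq:main}
F(\hat\eta)\ge1-\gamma
-C_0\frac{\pi_0^{-1}(1+m_0)}{p}\sqrt{\frac{\log(1/\delta)+1}{n}}
-C_1\frac{\|\hat\pi-\pi\|_2}{p}\,\sup_\eta\|\hat m(\eta,\cdot)-m(\eta,\cdot)\|_2,
\end{equation}
where $C_0=9\max(1,\pi_0)$ and $C_1=1/\pi_0$.
\end{theorem}
\begin{proof}
See Appendix \ref{pf:main}.
\end{proof}

For fixed $m_0$ and $\pi_0$, coverage is therefore at least $1-\gamma-o_p(1)$ whenever the product of the nuisance errors tends to zero in probability.

The dependence on $\pi_0$ is also present in the original proof. That proof bounds the weight $|1-R-R/\hat\pi|$ by $\pi_0^{-1}$, which presumes $\pi_0\le1$. It also absorbs a factor when it passes from $1/\hat\pi-1/\pi$ to $\hat\pi-\pi$ by the mean value theorem. The next result shows that no proof can avoid such dependence.

\begin{proposition}\label{prop:const}
Suppose that Theorem \ref{thm:main} holds with some constants $C_0,C_1$ depending only on $\pi_0$, even if only for the infimum of the solutions of \eqref{eq:moment}. Then $C_0\ge\pi_0/32$, and $C_1\ge1/(8\pi_0)$ when $\pi_0<1$.
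\end{proposition}
\begin{proof}
See Appendix \ref{pf:const}.
\end{proof}

Absolute constants are available if the error is measured on the inverse odds. The last term of Lemma \ref{lem:mean} equals $\E[R(1/\pi-1/\hat\pi)(\hat m-m)]$. Hence, for $\pi_0\le1$, the same proof gives \eqref{eq:main} with $C_0=9$, $C_1=1$, and $\|1/\hat\pi-1/\pi\|_2$ in place of $\|\hat\pi-\pi\|_2$.

\section{Efficient Influence Functions}

Theorem \ref{thm:main} does not use efficiency theory, but the calculation behind Lemma \ref{lem:mean} also yields the three efficient influence functions (EIFs) of \citet{song2026}. That a second-order remainder identifies an influence function is a standard principle \citep{kennedy2023}.

Each of the three thresholds transfers a score from a source group, with indicator $S$, to a target group, with indicator $T$. Table \ref{tab} lists the cases. There $V_d$ is the score of $(X,Y(d))$ and $\pi_D=e_D/(1-e_D)$.

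\begin{table}[h]
\centering
\caption{Source and Target Groups}\label{tab}
\begin{tabular}{ccccccc}
\toprule
Threshold & $S$ & $T$ & $W$ & $V$ & $\beta$ & $\pi(W)$\\
\midrule
$\eta_{\alpha,1}$ & $RD$ & $R(1-D)$ & $X$ & $V_1$ & $\alpha$ & $\pi_D(X)e_R(X,1)/e_R(X,0)$\\
$\eta_{\alpha,0}$ & $R(1-D)$ & $RD$ & $X$ & $V_0$ & $\alpha$ & $e_R(X,0)/\{\pi_D(X)e_R(X,1)\}$\\
$\eta_{\gamma,\C}$ & $R$ & $1-R$ & $(X,D)$ & $V_\C$ & $\gamma$ & $\pi_R(X,D)$\\
\bottomrule
\end{tabular}
\end{table}

In each row, extend the earlier notation by setting $p=\PP(T=1)$ and
\[
m(\eta,W)=\PP(V<\eta\mid W,S=1),\quad
\pi(W)=\frac{\E[S\mid W]}{\E[T\mid W]},\quad
F(\eta)=\E[m(\eta,W)\mid T=1].
\]
Assumptions \ref{a1} and \ref{a2} give $(Y(1),Y(0))\ind(D,R)\mid X$, so under them $F(\eta)=\PP(V<\eta\mid T=1)$. The threshold of interest is $\eta_0=\inf\{\eta:F(\eta)\ge1-\beta\}$.

\begin{theorem}[Theorems 1 and 2 of \citet{song2026}]\label{thm:eif}
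Suppose that Assumption \ref{a3} holds and that $F$ has a positive derivative at $\eta_0$.\footnote{The original proofs also differentiate $F$ at $\eta_0$. For the first two rows, \citet{song2026} places the positivity condition on the source density. By overlap, the increments of the source and target distribution functions agree up to constant factors.} In the nonparametric model for $O$, the EIF of $\eta_0$ is $-\psi(\eta_0)/\{pF'(\eta_0)\}$, where
\[
\psi(\eta)=T\bigl[m(\eta,W)-(1-\beta)\bigr]
+\frac{S}{\pi(W)}\bigl[\one\{V<\eta\}-m(\eta,W)\bigr].
\]
\end{theorem}
\begin{proof}
See Appendix \ref{pf:eif}.
\end{proof}

\section{Concluding Remarks}

The coverage guarantee under attrition rests on one identity and one random walk. Condition (A2) enters only through a bound on $\|\hat m(\cdot,w)\|_{\mathrm v}$, so the argument also covers fitted distribution functions that fail to be monotone but have uniformly bounded variation.

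Two limits of scope are shared with the original theorem. First, the calibration fold is a random sample of the population. If respondents and dropouts enter it at different rates, $p$ and $\pi$ must refer to the law of the fold. Second, the theorem concerns containment of the first-step interval. Coverage of the ITE itself at level $1-\alpha-\gamma$ follows by a union bound if the first-step interval has coverage $1-\alpha$ among dropouts. That is a separate condition, since the first step is calibrated on respondents, and I do not assert it here.

\clearpage
\appendix
\section{Technical Proofs}

\subsection{Proof of Lemma \ref{lem:mean}}\label{pf:mean}

Inside the expectation, conditioning on $(W,R)$ replaces $R\one\{V<\eta\}$ by $Rm$. Conditioning on $W$ then replaces the factor $R$ in the second term of $\hat\psi$ by $(1-R)\pi$. Hence
\begin{equation}\label{eq:identity}
\begin{aligned}
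\E\hat\psi(\eta,O)
&=\E\Bigl[(1-R)\Bigl\{\hat m-(1-\gamma)+\frac{\pi}{\hat\pi}(m-\hat m)\Bigr\}\Bigr]\\
&=\E\bigl[(1-R)\{m-(1-\gamma)\}\bigr]
+\E\Bigl[(1-R)\Bigl(1-\frac{\pi}{\hat\pi}\Bigr)(\hat m-m)\Bigr].
\end{aligned}
\end{equation}
Since $V\ind R\mid W$, we have $\E[(1-R)m]=pF(\eta)$. \qed

\subsection{Proof of Lemma \ref{lem:walk}}\label{pf:walk}

Rescale so that $K=1/2$, and put $Z=\sum_i\{f(\hat\eta,O_i)-\mu(\hat\eta)\}$. For $\lambda>0$, the function $\phi(x)=\cosh(\lambda\max\{x,0\})$ is convex and nondecreasing. Let $\eps_1,\dots,\eps_n$ be independent fair signs, independent of all data, and let $M_n=\max_{0\le l\le n}(\eps_1+\dots+\eps_l)$. We show that
\begin{equation}\label{eq:chain}
\E\phi(Z)\le\E\phi(M_n)\le(\cosh\lambda)^n.
\end{equation}

\emph{Random signs.} Take an independent copy $O_1',\dots,O_n'$ of the sample and set $g_i=f(\cdot,O_i)-f(\cdot,O_i')$. Then $\|g_i\|_{\mathrm v}\le1$, and $Z$ is the conditional mean of $\sum_ig_i(\hat\eta)$ given the original sample. Swapping $O_i$ with $O_i'$ wherever $\eps_i=-1$ preserves the joint law of the samples. It turns $g_i$ into $\eps_ig_i$ and $\hat\eta$ into some value $\hat\eta_\eps$. List the values of $\hat\eta_\eps$ over all $2^n$ sign vectors as $t_1<\dots<t_k$; this list depends only on the two samples. By Jensen's inequality,
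\[
\E\phi(Z)\le\E\phi\Bigl(\sum_ig_i(\hat\eta)\Bigr)
=\E\phi\Bigl(\sum_i\eps_ig_i(\hat\eta_\eps)\Bigr)
\le\E\phi\Bigl(\max_j\sum_i\eps_ig_i(t_j)\Bigr).
\]

\emph{Single jumps.} Fix both samples and write $g_i(t_j)=a_{i1}+\dots+a_{ij}$. Each vector $a_i$ lies in the unit $\ell^1$ ball of $\mathbb R^k$, whose vertices are the signed coordinate vectors. The average over the signs,
\[
\E_\eps\,\phi\Bigl(\max_j\sum_i\eps_i(a_{i1}+\dots+a_{ij})\Bigr),
\]
is convex in each $a_i$. We can therefore move $a_1,\dots,a_n$ in turn to vertices without decreasing it. The inner sum then has the form $\sum_i\pm\eps_i\one\{j_i\le j\}$. Absorb the fixed signs into the $\eps_i$ and relabel so that $j_1\le\dots\le j_n$; neither operation changes the law of $\eps$. For every $j$ the inner sum is now a partial sum $\eps_1+\dots+\eps_l$, so it is at most $M_n$. This proves the first inequality in \eqref{eq:chain}.

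\emph{The random walk.} We have $M_0=0$ and $M_n=\max\{0,\eps_1+M'\}$, where $M'$ is independent of $\eps_1$ and distributed as $M_{n-1}$. Thus
\[
\E\cosh(\lambda M_n)\le\E\cosh(\lambda\eps_1+\lambda M')
=\cosh\lambda\cdot\E\cosh(\lambda M_{n-1}),
\]
and induction gives the second inequality in \eqref{eq:chain}.

Finally, $\cosh\lambda\le e^{\lambda^2/2}$, so Markov's inequality gives $\PP(Z>x)\le2e^{n\lambda^2/2-\lambda x}$ for $x>0$. Take $x=\sqrt{2n\log(2/\delta)}$ and $\lambda=x/n$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

By (A1) and (A2), $\|\hat m(\cdot,w)\|_{\mathrm v}\le3m_0$. The constant $1-\gamma$ and the function $\one\{V<\cdot\}$ each have norm at most one. For any unit only one of the two terms of $\hat\psi$ is present, so Lemma \ref{lem:walk} applies to $f=\hat\psi$ with $K=\max(1,\pi_0^{-1})(1+3m_0)$. With probability at least $1-\delta$, condition \eqref{eq:moment} then gives
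\[
-K\sqrt{\frac{8\log(2/\delta)}{n}}\le\mu(\hat\eta)
\le p\bigl[F(\hat\eta)-(1-\gamma)\bigr]
+\frac{\|\hat\pi-\pi\|_2}{\pi_0}\sup_\eta\|\hat m(\eta,\cdot)-m(\eta,\cdot)\|_2,
\]
where the second inequality is Lemma \ref{lem:mean} followed by Cauchy--Schwarz. Divide by $p$, and use $\sqrt8\,(1+3m_0)\le9(1+m_0)$ and $\log2\le1$. \qed

\subsection{Additional Technical Details}

Nothing in this subsection is needed for Theorem \ref{thm:main}.

\subsubsection{Proof of Proposition \ref{prop:const}}\label{pf:const}

Let $Y(0)=Y(1)=U$ be uniform on $[0,1]$, and let $D$ and $R$ be independent fair coins, independent of $U$. Take $\C_0=\C_1=[-1,1]$, $\hat h^{\mathrm L}=-1$, and $\hat h^{\mathrm R}=1$. Then $V=U$ and $F(\eta)=\eta$ on $[0,1]$. Set $\gamma=1/2$, $\hat\pi\equiv\pi_0$, and $m_0=1$. In both cases below all the hypotheses hold, with $p=1/2$ and $\pi\equiv1$. Let $\hat\eta$ be the infimum of the solutions of \eqref{eq:moment}. The limits below are the same for any solution within $1/n$ of it.

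\emph{The constant $C_0$.} Take $X=U$ and $\hat m=m=\one\{X<\eta\}$. The product term in \eqref{eq:main} vanishes, and $\hat\psi=(1-R)(\one\{U<\eta\}-1/2)$. So $\hat\eta$ is the sample median of $U$ among the dropouts, and $\sqrt n(\hat\eta-1/2)$ converges in law to $\mathcal N(0,1/2)$. At $\delta=1/e$, the bound allows a shortfall of $4\sqrt2\,C_0/(\pi_0\sqrt n)$. Its failure probability therefore tends to $\Phi(-8C_0/\pi_0)$, where $\Phi$ is the standard normal distribution function. Since $\Phi(-1/4)>0.4>1/e$, we need $C_0\ge\pi_0/32$.

\emph{The constant $C_1$.} Let $\pi_0<1$. Take $X$ constant, so that $m=F$, and let $\hat m=(1-\pi_0)F$. By the Glivenko--Cantelli theorem, the sample mean of $\hat\psi$ converges uniformly, almost surely, to $\{(2-\pi_0)F(\eta)-1/2\}/2$. Hence $F(\hat\eta)\to1/(4-2\pi_0)$, and the shortfall tends to $(1-\pi_0)/(4-2\pi_0)$. The shortfall allowed by \eqref{eq:main} tends to $2C_1\pi_0(1-\pi_0)$. Comparing the two gives $C_1\ge1/(8\pi_0)$. \qed

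\subsubsection{Proof of Theorem \ref{thm:eif}}\label{pf:eif}

Let $P$ be the law of $O$ and let $dP_t=(1+ts)\,dP$, where $s$ is bounded and has mean zero. A subscript $t$ marks quantities computed under $P_t$. The threshold is $\eta_t=\inf\{\eta:G_t(\eta)\ge0\}$, where
\[
G_t(\eta)=\E_t\bigl[T\{m_t(\eta,W)-(1-\beta)\}\bigr]
\]
is nondecreasing in $\eta$. Note that $G_0=p\{F-(1-\beta)\}$ vanishes at $\eta_0$.

The derivation of \eqref{eq:identity} is unchanged when $(R,1-R,\gamma)$ is replaced by $(S,T,\beta)$. Apply it under $P_t$, with the unperturbed $(m,\pi)$ in the role of $(\hat m,\hat\pi)$:
\[
\E_t\psi(\eta)=G_t(\eta)+\E_t\bigl[T(1-\pi_t/\pi)(m-m_t)\bigr].
\]
Because $s$ is bounded, passing from $P$ to $P_t$ multiplies every conditional probability by $1+O(t)$, uniformly. The last term is therefore $O(t^2)$, uniformly in $\eta$. Since $\E_t\psi=\E\psi+t\,\E[\psi s]$ and $\E\psi=G_0$, we obtain
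\[
G_t(\eta)=G_0(\eta)+t\,\E[\psi(\eta)s]+O(t^2).
\]
The three terms $Tm$, $S\one\{V<\eta\}/\pi$, and $Sm/\pi$ are nondecreasing in $\eta$, and each has mean $pF(\eta)$. Hence $\E|\psi(\eta)-\psi(\eta_0)|\le3p|F(\eta)-F(\eta_0)|$, which tends to zero as $\eta\to\eta_0$. For each fixed $h$ it follows that
\[
\frac{G_t(\eta_0+th)}{t}\longrightarrow pF'(\eta_0)h+\E[\psi(\eta_0)s]
\qquad(t\to0).
\]
The limit changes sign at $h^*=-\E[\psi(\eta_0)s]/\{pF'(\eta_0)\}$. For any $r>0$ and all small $t\ne0$, monotonicity of $G_t$ thus places $\eta_t$ between the two points $\eta_0+t(h^*\pm r)$. So $d\eta_t/dt=h^*$ at $t=0$.

The function $-\psi(\eta_0)/\{pF'(\eta_0)\}$ is bounded by overlap, has mean zero, and represents this derivative for every $s$. Bounded mean-zero functions are dense among the mean-zero functions in $L^2(P)$, so it is the unique such representer, that is, the EIF. \qed

\end{document}
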